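\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\nopagebreak\hfill$\blacksquare$\par\medskip}
\newcommand{\step}[1]{\bigskip\noindent{\bf #1}.}

\begin{document}

\begin{center}
{\Large\bf The Kolmogorov distance controls the total variation distance, with almost no loss, for algebraic statistics of independent Gaussian, Gamma or Beta random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}: An algebraic statistic is a semialgebraic function of finitely many polynomials in independent random variables. We draw the variables from a fixed finite list of Gaussian, Gamma, Beta or similarly regular laws. We bound the complexity of the statistics, but neither the number of variables nor the coefficients. For every $\eta\in(0,1)$, any two real statistics of this kind are shown to satisfy $d_{TV}\le C\,d_{Kol}^{1-\eta}$, with no normalization and no non-degeneracy assumption. In general one cannot take $\eta=0$. Convergence in law to an atomless limit therefore implies convergence in total variation, at almost the Kolmogorov rate. For vectors, possibly with singular laws, the same inequality holds once half-lines are replaced by semialgebraic sets of bounded complexity. It follows that polynomial vectors of bounded degree which converge in law do so in total variation if and only if they eventually satisfy the same polynomial identities as their limit.

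\medskip\noindent{\bf Mathematics Subject Classification:} 60F05, 60E15, 60H07, 14P10.}

\section{Introduction and main results}

The laws of two real random variables $F$ and $G$ are commonly compared through the Kolmogorov distance
\[
d_{Kol}(F,G)=\sup_{x\in\R}|\PP(F\le x)-\PP(G\le x)|
\]
or through the total variation distance
\[
d_{TV}(F,G)=\sup_{A\ \rm Borel}|\PP(F\in A)-\PP(G\in A)|.
\]
The first is the distance of Berry--Esseen theorems. By P\'olya's theorem, it tends to zero whenever there is convergence in law to a limit without atoms. The second controls every event. Clearly $d_{Kol}\le d_{TV}$, and there is no general inequality in the other direction: the density $1+\cos(2\pi nx)$ on $[0,1]$ is at Kolmogorov distance $1/(2\pi n)$ from the uniform law, but at total variation distance $1/\pi$.

Polynomials of bounded degree $d$ in regular random variables are known not to oscillate in this way. Three groups of results are closest to ours. First, Nourdin and Poly proved that convergence in law to a nonconstant limit implies convergence in total variation, for Gaussian polynomials \cite{NP1} and then for multilinear polynomials in log-concave Gamma or Beta variables \cite{NP2}. Second, this was extended to vectors and quantified in terms of the Fortet--Mourier distance $d_{FM}$. After \cite{NP1,NNP,BKZ}, Kosov \cite{Kosov} obtained $d_{TV}\le C d_{FM}^{1/(d+1)}$ for polynomials in log-concave vectors whose variances are bounded below. Kosov and Zhukova \cite{KZ} recently reached the exponent $1/(\ell(d-1)+2)$ for $\R^\ell$-valued polynomials that are quantitatively far from algebraic dependence. Third, Bally, Caramellino and Poly \cite{BCP} obtained exponents close to $1$ for smooth functionals, under negative moment assumptions on the Malliavin determinant.

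Two questions remain. Is convergence in total variation really slower than the convergence of distribution functions? And what is true without any non-degeneracy? The second question arises as soon as one considers ratios, roots or eigenvalues, with normalizations depending on the sample size. This paper answers both.

\medskip
We consider probability densities $f$ on $\R$ satisfying the following condition.
\begin{itemize}
\item[(H)] All moments of $f$ are finite. Moreover, there are a nonempty finite set $Z\subset\R$ and $\kappa\in(0,1)$ such that $f$ is $C^\infty$ outside $Z$, with
$|f^{(k)}(x)|\le C_k\big(1+\dist(x,Z)^{\kappa-1-k}\big)$ for all $k\ge0$.
\end{itemize}
It holds for the Gaussian, Gamma and Beta laws with arbitrary parameters, and also for the Laplace, Weibull and log-normal laws. {\it Throughout, $\mathcal F$ is a fixed finite family of densities satisfying} (H), {\it and $X_1,X_2,\dots$ are independent random variables with densities in $\mathcal F$.} We write $\cP_d$ for the space of polynomials of degree at most $d$ in finitely many of the $X_i$.

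A subset of $\R^m$ is {\it semialgebraic of complexity at most $d$} if $m\le d$ and it is a Boolean combination of at most $d$ sets $\{H>0\}$, with $H$ a polynomial of degree at most $d$. The complexity of a map is that of its graph. An {\it algebraic statistic of complexity at most $d$} is a random vector
\[
F=\Phi(Q_1,\dots,Q_k),\qquad Q_1,\dots,Q_k\in\cP_d,
\]
where $\Phi:\R^k\to\R^\ell$ is semialgebraic of complexity at most $d$. The number of variables is unrestricted, and so are all the coefficients.

\begin{theorem}\label{T1}
For every $d$ and every $\eta\in(0,1)$ there is $C=C(\mathcal F,d,\eta)$ such that any two real algebraic statistics $F,G$ of complexity at most $d$ satisfy
\begin{equation}\label{main}
d_{TV}(F,G)\le C\,d_{Kol}(F,G)^{1-\eta}.
\end{equation}
If a sequence $F_n$ of such statistics converges in law to a random variable $F_\infty$ without atoms, then $F_\infty$ has a density and
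\[
d_{TV}(F_n,F_\infty)\le C\,d_{Kol}(F_n,F_\infty)^{1-\eta}\longrightarrow0.
\]
When $F_n\in\cP_d$, it suffices to assume that $F_\infty$ is not constant.
\end{theorem}

The last sentence contains the main theorem of \cite{NP2}. Beyond polynomials, the theorem covers Student's and Fisher's statistics, sample correlations, the Durbin--Watson and Dickey--Fuller statistics, and the eigenvalues of a sample covariance matrix of fixed size. Their complexity depends neither on the sample size nor on how they are centered and scaled. Under (H), every Berry--Esseen bound for them is thus a total variation bound, up to an arbitrarily small loss in the exponent.

The choice of $d_{Kol}$ matters. With $d_{FM}$ no exponent above $1/d$ is possible, as one sees by comparing $X_1^d$ with $X_1^d+h$ for Gaussian $X_1$.

For vectors, the pair $(X_1,X_1)$, $(X_1,X_1+h)$ shows that distribution functions are not enough. The appropriate substitute is
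\[
d_M(F,G)=\sup\big\{|\PP(F\in A)-\PP(G\in A)|:\ A\ \text{semialgebraic of complexity at most }M\big\}.
\]

\begin{theorem}\label{T2}
For every $d$ and every $\eta\in(0,1)$ there are $C$ and $M$, depending only on $\mathcal F,d,\eta$, such that any two $\R^\ell$-valued algebraic statistics $F,G$ of complexity at most $d$ satisfy
\[
d_{TV}(F,G)\le C\,d_M(F,G)^{1-\eta}.
\]
\end{theorem}

Here the laws may be singular, or arbitrarily close to singular. This allows us to treat the limits that are excluded from \cite{NNP,KZ}. Let $\mathcal I(F)$ be the ideal of polynomials $H$ on $\R^\ell$ such that $H(F)=0$ almost surely.

\begin{theorem}\label{T3}
Let $F_n\in\cP_d^{\,\ell}$ converge in law to $F_\infty$. If $\mathcal I(F_n)=\mathcal I(F_\infty)$ for all large $n$, then $d_{TV}(F_n,F_\infty)\to0$. For each $n$ with $\mathcal I(F_n)\ne\mathcal I(F_\infty)$, one has $d_{TV}(F_n,F_\infty)=1$.
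\end{theorem}

Finally, the loss in (\ref{main}) cannot in general be removed, nor replaced by a power of a logarithm.

\begin{proposition}\label{sharp}
There are $c>0$ and affine functions $F_n,G_n$ of independent uniform variables on $[0,1]$ such that $\delta_n=d_{Kol}(F_n,G_n)$ is positive, tends to $0$, and satisfies
\[
d_{TV}(F_n,G_n)\ge\delta_n\exp\big(c\sqrt{\log(1/\delta_n)}\big).
\]
\end{proposition}

Theorem \ref{T2} is proved by contradiction, so its constants are not explicit. The idea is to approximate the law of an algebraic statistic, in total variation, by semialgebraic images of smooth measures in {\it bounded} dimension. There are three ingredients.
\begin{enumerate}
\item[(a)] However degenerate a polynomial vector is, it is a semialgebraic function of a uniformly non-degenerate polynomial vector and of boundedly many signs. This is an analytic counterpart of the fact that a nontrivial restriction of a divisorial valuation is divisorial. In the new coordinates we can use the method of \cite{NP1,NP2,NNP}, namely integration by parts combined with the Carbery--Wright inequality.
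\item[(b)] Polynomials are, up to a very small error, functions of boundedly many of the $X_i$ and of boundedly many polynomials whose joint law is smooth at small scales. In the Gaussian case such decompositions are due to Kane \cite{Kane}, after Green and Tao \cite{GT} over finite fields; see also \cite{HMP,Jones}. We use Kane's key proposition, and transfer it to our variables by a variant of the splitting method of \cite{NP3,BC}.
\item[(c)] Semialgebraic images of smooth measures satisfy a uniform interpolation inequality. This rests on the parametrization lemma of Yomdin and Gromov \cite{Yomdin,Gromov}. We need charts with disjoint images, so we include a proof, along the lines of \cite{PW,BN}.
\end{enumerate}

Section 2 contains the tools. Theorem \ref{T2} is proved in Section 3, and the other statements in Section 4.

\section{Preliminaries}

The positive constants $C$, $c$ and $\beta\le1$ may change from line to line. They depend on $\mathcal F$, on degrees, on complexities and on orders of derivatives or moments. They never depend on the number of variables or on the coefficients.

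\subsection{Polynomials}

We write $\|Q\|$ for the $L^2(\PP)$ norm. A {\it form} is a homogeneous polynomial, and $|A|$ is the Euclidean norm of the coefficients of the form $A$. This norm is comparable to the Hilbert--Schmidt norm of the associated symmetric tensor. Hence, for forms $A,B$ and linear maps $L$,
\begin{equation}\label{forms}
|AB|\le C|A||B|,\qquad |A\circ L|\le C\|L\|_{op}^{\deg A}|A|.
\end{equation}
Let $\pi_{i,a}$ be the monic orthogonal polynomial of degree $a$ for $X_i$. The products $\pi_\alpha=\prod_i\pi_{i,\alpha_i}(X_i)$, $|\alpha|\le d$, form an orthogonal basis of $\cP_d$, with norms between $c$ and $C$. So, if $Q^{[j]}$ denotes the homogeneous part of degree $j$ of $Q\in\cP_j$, which we call its {\it top form}, then
\begin{equation}\label{top}
c\,|Q^{[j]}|\le\dist_{L^2}(Q,\cP_{j-1})\le C\,|Q^{[j]}|.
\end{equation}
Each form $A=\sum a_\alpha x^\alpha$ is the top form of $\widehat A=\sum a_\alpha\pi_\alpha$, and $\|\widehat A\|\le C|A|$. We denote by $\Pi_j$ the orthogonal projection onto the span of the $\pi_\alpha$ with $|\alpha|=j$.

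For $Q\in\cP_d$, $2\le p<\infty$ and $l\ge1$, one has
\begin{equation}\label{hyper}
\|Q\|_{L^p}\le C\|Q\|,\qquad \big\||\nabla^lQ|\big\|_{L^p}\le C\|Q\|.
\end{equation}
The first bound is the usual hypercontractivity. It follows by induction on $d$ from Burkholder's inequality, since the martingale differences of $Q$ have the form $\sum_{a=1}^d\pi_{i,a}(X_i)Q_{i,a}(X_1,\dots,X_{i-1})$ with $Q_{i,a}\in\cP_{d-1}$. For the second, write $Q=\sum a_\alpha\pi_\alpha$. Then $\|\partial_iQ\|^2\le C\sum_{\alpha_i>0}a_\alpha^2$, so $\sum_i\|\partial_iQ\|^2\le C\|Q\|^2$. Iterate, and use the first bound together with Minkowski's inequality.

We also need a dimension count.

\begin{lemma}\label{count}
Consider $p$ linearly independent real or complex polynomials of degree at most $j$, whose Jacobian matrix has rank at most $r$ everywhere. Then $p\le\binom{j+r}{r}$. If they are forms of degree $j\ge1$, then $p$ is at most the dimension of the space of forms of degree $j$ in $r$ variables.
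\end{lemma}
{\it Proof}. Take a point $x$ of maximal rank, and an affine subspace $L$ through $x$ complementary to the kernel of the differential. Then $\dim L\le r$. By the constant rank theorem, a linear combination that vanishes on $L$ vanishes near $x$, hence everywhere. So restriction to $L$ is injective. For forms, choose $x$ so that they do not all vanish at $x$. By Euler's identity $x$ is not in the kernel, so $L$ can be taken linear.\qed

\subsection{Splitting and the Carbery--Wright inequality}

\begin{lemma}\label{split}
For each $d\ge1$, the sequence $(X_i)$ can be realized as
\[
X_i=W_i+s_i(U_{i1}+\dots+U_{id}),
\]
where the pairs $(W_i,s_i)$ and the variables $U_{il}$ are all independent, the $U_{il}$ are uniform on $(0,1)$, $0<s_i\le1$, and $\E[s_i^{-\beta}]\le C$.
\end{lemma}
{\it Proof}. Let $f\in\mathcal F$ and $0<\rho\le1$. Then
\begin{equation}\label{inf}
\int\Big(f(x)-\inf_{|y-x|\le\rho}f(y)\Big)dx\le C\rho^{\kappa/2}.
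\end{equation}
Indeed, the set where $\dist(x,Z)\le2\sqrt\rho$ or $|x|\ge\rho^{-1/2}$ has probability at most $C\rho^{\kappa/2}$. By the bound on $f'$, its complement contributes at most $C\sqrt\rho$.

Under the density $\tilde f(u)=f(u_1+\dots+u_d){\bf 1}_{[0,1)^{d-1}}(u_2,\dots,u_d)$, the sum of the coordinates has density $f$. For $n\ge0$, let $\tilde f_n$ be equal, on each dyadic cube of side $2^{-n}$, to the infimum of $\tilde f$ on that cube, and let $\tilde f_{-1}=0$. By (\ref{inf}), $1-\int\tilde f_n\le C2^{-n\kappa/2}$. Thus $\tilde f=\sum_n(\tilde f_n-\tilde f_{n-1})$ almost everywhere. This is a mixture of uniform laws on dyadic cubes, in which the cubes of side less than $2^{-n}$ have weight $1-\int\tilde f_n$. Take for $s$ the side of the random cube, and for $W$ the sum of the coordinates of its lower corner.\qed

The Carbery--Wright inequality \cite[Theorem 8]{CW} states that
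\[
\mu\big(|Q|\le\lambda\|Q\|_{L^2(\mu)}\big)\le Cd\,\lambda^{1/d}
\]
for every log-concave probability density $\mu$ and every nonzero polynomial $Q$ of degree at most $d$. We need the following consequence.

\begin{lemma}\label{anti}
For every nonzero $Q\in\cP_d$ and every $\lambda>0$, $\ \PP(|Q|\le\lambda\|Q\|)\le C\lambda^\beta$.
\end{lemma}
{\it Proof}. Assume $\|Q\|=1$, and consider the random seminorm $\mathcal N(Q)=\E[Q^2|W,s]^{1/2}$. Given $(W,s)$, the Carbery--Wright inequality applies to the $U_{il}$. It is therefore enough to show that $\PP(\mathcal N(Q)<\rho^{2d+2})\le C\rho^\beta$ for small $\rho$.

Let $j\ge0$ be the largest index with $\|\Pi_jQ\|\ge\rho^{2j+1}$. Put $Q'=\sum_{i\le j}\Pi_iQ$, and let $\sum a_\alpha x^\alpha$ be its top form. By (\ref{top}) for uniform variables, $\mathcal N(Q')^2\ge c\sum a_\alpha^2s^{2\alpha}$. Jensen's inequality, with weights proportional to $a_\alpha^2$, gives for small $\beta$
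\[
\E\big[(\mathcal N(Q')/\|\Pi_jQ\|)^{-\beta}\big]\le C\sup_{|\alpha|=j}\E[s^{-\beta\alpha}]\le C.
\]
So $\mathcal N(Q')\ge2\rho^{2j+2}$ outside an event of probability $C\rho^\beta$. Since $\|Q-Q'\|\le C\rho^{2j+3}$, we also have $\mathcal N(Q-Q')\le\rho^{2j+2}$ outside an event of probability $C\rho^2$.\qed

\subsection{Integration by parts}

In Lemma \ref{split}, write $U_{id}=\phi(\zeta_i)$, where $\zeta_i$ is standard normal and $\phi$ is its distribution function. Given a finite set $J$ of indices, let $D=D_J$ be the gradient with respect to $(\zeta_i)_{i\notin J}$, all other variables being frozen. Let $\delta$ be its adjoint, the Gaussian divergence. Then
\[
DQ=(\omega_i\,\partial_iQ)_i,\qquad \omega_i=s_i\phi'(\zeta_i){\bf 1}_{i\notin J},\qquad \E[\omega_i^{-\beta}]\le C\quad(i\notin J).
\]
Set $\|Y\|_{l,p}=\sum_{a\le l}\||D^aY|\|_{L^p}$. As $s_i\le1$ and $\phi$ has bounded derivatives, the chain rule and (\ref{hyper}) give the first of the bounds
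\begin{equation}\label{meyer}
\|Q\|_{l,p}\le C\|Q\|\quad(Q\in\cP_d),\qquad\|\delta u\|_{l,p}\le C\|u\|_{l+1,p}\qquad(1<p<\infty).
\end{equation}
The second is Meyer's dimension-free inequality \cite[Proposition 1.5.7]{Nualart}, applied conditionally. We fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

\begin{lemma}\label{phase}
Let $R\in\cP_d$ with $\|R\|\le C$. For $0<\lambda\le1$, $t>0$ and $k\ge1$,
\[
\E\big|\E[e^{itR}|X_J]\big|\le\PP(|DR|<\lambda)+C_k(\lambda^4t)^{-k}.
\]
The same holds for polynomials in standard Gaussian variables, with $J=\emptyset$ and the ordinary gradient.
\end{lemma}
{\it Proof}. Put $\Gamma=|DR|^2$, $u=\chi(2\Gamma/\lambda^2)\Gamma^{-1}DR$, $H_0=\chi(\Gamma/\lambda^2)$ and $H_{k+1}=\delta(H_ku)$. Each $H_k$ vanishes outside $\{\Gamma\ge\lambda^2/2\}$, and on this set $\langle u,DR\rangle=1$. Hence
\[
\E[e^{itR}H_0|X_J]=(it)^{-k}\,\E[e^{itR}H_k|X_J].
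\]
By (\ref{meyer}), $\|u\|_{l,p}\le C\lambda^{-2-2l}$. By induction and the Leibniz rule, $\|H_k\|_{l,p}\le C\lambda^{-4k-2l}$. Finally, $\E|1-H_0|\le\PP(|DR|<\lambda)$.\qed

\subsection{Gaussian polynomials with a small gradient}

The next statement is \cite[Proposition 11]{Kane} with $c=\frac12$, in the numbering of the arXiv version.

\begin{theorem}[Kane]\label{kane}
Let $R$ be a polynomial of degree $j$ in independent standard Gaussian variables, with $\|R\|\le1$. Assume that $\PP(|\nabla R|<\lambda)>\lambda^N$ for some $\lambda,N>0$. Then there are polynomials $a_1,b_1,\dots,a_K,b_K$ of degree less than $j$, with $\deg a_l+\deg b_l=j$ and $\|a_l\|\|b_l\|\le C\lambda^{-1/2}$, such that the projection of $R-\sum a_lb_l$ on the $j$th Wiener chaos has norm at most $C\lambda^{1/2}$. Here $K$ and $C$ depend only on $j$ and $N$.
\end{theorem}

By (\ref{top}), $R^{[j]}$ is then within $C\lambda^{1/2}$ of $\sum_lA_lB_l$, where $A_l$ and $B_l$ are the top forms of $a_l$ and $b_l$.

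\subsection{Semialgebraic images of smooth measures}

We use the basic facts of semialgebraic geometry \cite{vdD}: quantifier elimination, definable choice, piecewise monotonicity, $C^1$ cell decomposition and dimension theory. All are uniform in families. Consequently, each finite set or family constructed in this subsection has bounded cardinality, and each semialgebraic object has bounded complexity, in terms of the complexity of the data and of the order of smoothness. We write $\|\cdot\|_{W^K}$ for the largest essential supremum of the derivatives of order at most $K$ on an open cube.

\begin{lemma}\label{one}
Let $K\ge1$, $j\ge0$ and $\Omega=(0,1)^j$, and let $I\subset(0,1)$ be an open interval. Let $g$ be a vector-valued semialgebraic map on $I\times\Omega$ with $\|g(t,\cdot)\|_{W^{K+2}}\le1$ for all $t$. Then there are finitely many semialgebraic homeomorphisms $\tau$ from $(0,1)$ onto disjoint intervals, covering $I$ up to a finite set, such that each map $(t,u)\mapsto g(\tau(t),u)$ has $W^K$ norm at most $C$.
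\end{lemma}
{\it Proof}. {\bf Step 1}. Let $h$ be semialgebraic on $I\times\Omega$, with $\|h(t,\cdot)\|_{W^L}\le1$ for all $t$ and some $L\ge2$. We claim that there are finitely many semialgebraic functions $\gamma_i:I\to[-1,1]$ and a finite set $S$ with the following property. Outside $S$, the $\gamma_i$ are $C^1$, each $h(\cdot,u)$ is locally Lipschitz and differentiable, and
\begin{equation}\label{dt}
\|\partial_th(t,\cdot)\|_{W^{L-1}}\le\mu(t):=C\sum_i|\gamma_i'(t)|.
\end{equation}
Let $v$ range over the components of $\partial_u^\alpha h$, $|\alpha|\le L-1$. These are bounded, and Lipschitz in $u$ uniformly in $t$. They are $C^1$ on a dense open semialgebraic set $O$. Except for finitely many $t$, the section $O_t$ is dense in $\Omega$, and then $v$ is jointly continuous at each point of $\{t\}\times\Omega$.

Along a semialgebraic curve $u(t)\in O_t$, the chain rule gives, outside a finite set,
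\[
|(\partial_tv)(t,u(t))|\le\Big|\frac d{dt}v(t,u(t))\Big|+C|u'(t)|.
\]
By piecewise monotonicity, the integral of the right-hand side is bounded in terms of the complexity of the curve. So $\sup_{u\in O_t}|\partial_tv|$ cannot be infinite on an interval: otherwise definable choice would give curves of fixed complexity with arbitrarily large left-hand side. We may therefore choose a curve along which $|\partial_tv|$ is at least half this supremum, for all but finitely many $t$. Take for the $\gamma_i$ the coordinates of these curves and the functions $v(t,u(t))$. Then $|\partial_tv|\le\mu(t)$ on $O$, for $t$ outside a finite set $S$.

For a dense set of $u$, the line $I\times\{u\}$ has only finitely many points outside $O$. Integrating along such lines and using continuity, we get
\[
|v(t',u)-v(t,u)|\le\int_t^{t'}\mu\qquad\text{for all $u$, whenever }[t,t']\cap S=\emptyset.
\]
The difference quotients of $h$ at $t\notin S$ thus have $W^{L-1}$ norm at most $\mu(t)+o(1)$. They are equicontinuous and converge on $O_t$, so they converge everywhere. This proves (\ref{dt}).

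\smallskip
{\bf Step 2}. Enlarge $S$ so that it contains the endpoints of $I$ and, between consecutive points of $S$, each $\gamma_i'$ is monotone and of constant sign. Integrating $|\gamma_i'|$ from $t$ in the direction in which it increases gives $|\gamma_i'(t)|\le2/\dist(t,S)$. This proves the case $l=1$ of
\begin{equation}\label{dtl}
\|\partial_t^lh(t,\cdot)\|_{W^{L-l}}\le C\dist(t,S)^{-l},\qquad 0\le l\le L-1.
\end{equation}
To pass from $l$ to $l+1$, apply the case $l=1$ to $\dist(t,S)^l\partial_t^lh$ and enlarge $S$ again. By the local Lipschitz property, these derivatives are also derivatives in the sense of distributions outside $S$.

\smallskip
{\bf Step 3}. Apply Step 1 to $g$, and cut $I$ at $S$ and into intervals on which the $\gamma_i$ are monotone. On each of them take $t+\sum_i\pm\gamma_i(t)$ as the new variable, with signs making each term nondecreasing. It ranges over an interval of bounded length, and now $\|\partial_tg(t,\cdot)\|_{W^{K+1}}\le C$. Applying (\ref{dtl}) to $\partial_tg$ gives a finite set $S$ with
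\[
\|\partial_t^lg(t,\cdot)\|_{W^{K+2-l}}\le C\dist(t,S)^{1-l},\qquad1\le l\le K+1.
\]
Cut at the points of $S$ and at the midpoints between them. Parametrize each piece by $t=t_0\pm ay^K$, $y\in(0,1)$, where $t_0\in S$ and $a\le C$. Consider a derivative of total order at most $K$, and of order $n\ge1$ in $y$. It is a sum of terms bounded by $C(ay^K)^{1-l}(ay^K)^ly^{-n}\le C$, with $1\le l\le n$. The derivatives in $u$ alone are bounded by assumption.\qed

Call {\it atlas} a finite family of semialgebraic maps $\psi:(0,1)^m\to(0,1)^m$ with two properties. First, their images are disjoint and cover the cube up to a null set. Second, for each $r\le m$, the first $r$ components $\psi^r$ of $\psi$ define an injective function of the first $r$ variables, and two such maps $\psi^r$ either coincide or have disjoint images.

\begin{lemma}\label{atlas}
Let $K\ge1$ and let $g$ be a vector-valued semialgebraic map on $(0,1)^m$, with components bounded by $1$. There is an atlas such that $\|g\circ\psi\|_{W^K}\le C$ for all its charts $\psi$.
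\end{lemma}
{\it Proof}. We use induction on $m$, the case $m=0$ being empty. For each $t\in(0,1)$, take an atlas $(\psi_{t,i})_i$ for $g(t,\cdot)$, with $K+2$ in place of $K$. These atlases have bounded size and complexity, and the required properties are first-order conditions. So they can be chosen to depend semialgebraically on $t$.

Cut $(0,1)$ into intervals on which the number of charts is constant, and so is the list of equalities among the $\psi_{t,i}^r$. On each interval apply Lemma \ref{one} to a constant multiple of the single map $(t,u)\mapsto(g(t,\psi_{t,i}(u)))_i$. The maps $(t,u)\mapsto(\tau(t),\psi_{\tau(t),i}(u))$ form the required atlas.\qed

For a signed measure $\nu$ on $\R^\ell$, let $\|\nu\|_{TV}=|\nu|(\R^\ell)$. Let $[\nu]_M$ be the supremum of $|\nu(A)|$ over the semialgebraic sets $A$ of complexity at most $M$.

\begin{proposition}\label{interp}
For all $d_0$ and $k>\ell$ there are $C$ and $M$ with the following property. Let $\nu=\sum_{b\le d_0}(H_b)_*(w_b\,dx)$, where the $H_b:(0,1)^m\to\R^\ell$ are semialgebraic of complexity at most $d_0$ and the $w_b$ are smooth real functions. Then
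\[
\|\nu\|_{TV}\le C\,[\nu]_M^{1-\ell/k}\Big(\sum_b\|w_b\|_{W^k}\Big)^{\ell/k}.
\]
\end{proposition}
{\it Proof}. Up to a null set, cut each cube into open semialgebraic pieces on which $H_b$ is $C^1$ of constant rank. Let $Y_r$ be the union of the images of all the pieces of rank $r$, so that $\dim Y_r\le r\le\ell$. In such a piece, the preimage of a semialgebraic set of dimension less than $r$ has empty interior, and is therefore null.

Decompose $Y_r\setminus\bigcup_{r'<r}Y_{r'}$ into $C^1$ cells and keep those of dimension $r$. As $r$ varies, we obtain disjoint cells that carry $\nu$, and a cell of dimension $r$ receives mass only from pieces of rank $r$. It suffices to bound $|\nu|(Y)$ for one such cell $Y$. If $r=0$, then $|\nu|(Y)\le[\nu]_M$. Otherwise, identify $Y$ with $(0,1)^r$ by a semialgebraic diffeomorphism.

After further cutting, $\nu|_Y$ is a finite sum of terms $H_*(w{\bf 1}_O\,dx)$, where $w$ is one of the $w_b$, the set $O$ is open, and
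\[
x\mapsto(H(x),x_{i_1},\dots,x_{i_{m-r}})
\]
is a diffeomorphism from $O$ onto some $O'\subset(0,1)^m$. Indeed, a nonvanishing minor makes this map a local diffeomorphism, and a semialgebraic map with finite fibres is piecewise injective. Let $\pi$ be the inverse map, extended by $0$ outside $O'$. Apply Lemma \ref{atlas}, with $K=k+2$, to all the pairs $(\pi,{\bf 1}_{O'})$ at once.

For each chart $\psi$, the function ${\bf 1}_{O'}\circ\psi$ is continuous, hence constant. When it equals $1$, the map $\pi\circ\psi$ is injective and $C^1$ on the cube, so its Jacobian determinant does not change sign. The images of these maps partition $O$ up to a null set, and $H(\pi(\psi(v,u)))=\psi^r(v)$. By change of variables, $H_*(w{\bf 1}_O\,dx)$ is the sum of the measures $(\psi^r)_*(\rho\,dv)$, where
\[
\rho(v)=\int w(\pi(\psi(v,u)))\,|\det\nabla(\pi\circ\psi)(v,u)|\,du,\qquad\|\rho\|_{W^k}\le C\|w\|_{W^k}.
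\]
Add up all the densities $\rho$ attached to the same map $\psi^r$. Distinct maps have disjoint images. So each resulting $\rho$ satisfies
\[
\Theta(v):=\int_{B_v}\rho=\nu(\psi^r(B_v)),\qquad B_v=\prod_i(0,v_i),
\]
and $|\Theta|\le[\nu]_M$ for a suitable $M$. Since $\rho=\partial_1\cdots\partial_r\Theta$, the Landau--Kolmogorov inequality on the cube gives
\[
\|\rho\|_\infty\le C\|\Theta\|_\infty^{1-r/k}\|\Theta\|_{W^k}^{r/k}\le C[\nu]_M^{1-r/k}\Big(\sum_b\|w_b\|_{W^k}\Big)^{r/k}.
\]
We may replace $r$ by $\ell$, because $[\nu]_M\le\sum_b\|w_b\|_{W^k}$.\qed

\section{Proof of Theorem \ref{T2}}

In Steps 1 to 6 we fix a sequence $\e=\e_n$ of positive numbers tending to $0$. All polynomials, index sets and maps depend on $n$, and we drop this index. The word {\it bounded} and the notation $O(\cdot)$ refer to bounds independent of $n$. A quantity is {\it moderate} if it is $O(\e^{-N})$ for some $N$, and {\it negligible} if it is $O(\e^N)$ for every $N$. For polynomials and forms, these words refer to the norms $\|\cdot\|$ and $|\cdot|$. We pass to subsequences finitely many times.

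For a vector $P$ of $r$ polynomials and a set $I$ of $r$ indices, $\Delta_I(P)$ denotes the minor $\det(\partial_iP_a)_{i\in I,\,a\le r}$.

\step{Step 1: non-degenerate coordinates} Let $Q=(Q_1,\dots,Q_k)\in\cP_d^{\,k}$, with $k$ bounded. We show that, along a subsequence,
\begin{equation}\label{blow}
Q=\Psi(P,\sgn R)\quad\text{almost surely},
\end{equation}
where $\Psi$ is semialgebraic of bounded complexity, and $P=(P_1,\dots,P_r)$ and $R=(R_a)_a$ are polynomial vectors of bounded length and degree such that
\begin{equation}\label{nondeg}
\|P_a\|=O(1),\qquad\|R_a\|=1,\qquad\sum_I\|\Delta_I(P)\|^2\ge c>0.
\end{equation}

Let $r$ be the maximal rank of the Jacobian matrix of $Q$. We may assume that it does not depend on $n$. If $r=0$, then $Q$ is constant and we take $P$ and $R$ empty. Otherwise we may assume that $Q_1,\dots,Q_r$ are algebraically independent. Choose $L$ so large that
\[
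e:=\binom{L+r}{r}>\binom{Ld+r-1}{r-1}.
\]
The polynomials of degree at most $L$ in $Q_1,\dots,Q_r$ form a subspace of $\cP_{Ld}$ of dimension $e$. Let $\iota=\iota_n$ be a linear isometry from $\R^e$ onto it. Along a subsequence, the quadratic forms $v\mapsto\|\Pi_j\iota v\|^2$ converge. The spaces
\[
E_j=\{v\in\R^e:\ \|\Pi_i\iota v\|\to0\text{ for all }i>j\}
\]
increase from $E_{-1}=\{0\}$ to $E_{Ld}=\R^e$. By the choice of $L$, there is $j$ such that $p=\dim E_j/E_{j-1}$ exceeds the dimension of the space of forms of degree $j$ in $r-1$ variables. Since $\dim E_0\le1$, we have $j\ge1$. Let $v_1,\dots,v_p$ be a basis of a complement of $E_{j-1}$ in $E_j$, and let $A_a$ be the top form of $\Pi_j\iota v_a$. By (\ref{top}), the $A_a$ are bounded and uniformly linearly independent.

Suppose that $\sum_I|\Delta_I(A_{a_1},\dots,A_{a_r})|^2\to0$ for every choice of $a_1,\dots,a_r$. Let $z^1,\dots,z^K$ be independent standard {\it complex} Gaussian vectors, and set
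\[
\tilde A_a(u)=A_a(u_1z^1+\dots+u_Kz^K),\qquad u\in\mathbb C^K.
\]
Recall that $\E|B(z^1)|^2=\sum\alpha!\,|b_\alpha|^2$ for any form $B=\sum b_\alpha x^\alpha$. So the matrix with entries $K^{-1}\sum_lA_a(z^l)\overline{A_b(z^l)}$ has a uniformly positive definite mean, and by (\ref{forms}) its entries have variance $O(1/K)$. Fix $K$ large. Then, with probability at least $\frac12$, the $\tilde A_a$ are uniformly linearly independent over $\mathbb C$.

For fixed $u$, each $\tilde A_a(u)$ is bounded in $L^2$. Moreover, each $r\times r$ Jacobian minor of $(\tilde A_a)_a$ at $u$ tends to $0$ in $L^2$. Indeed, by the Cauchy--Binet formula, it is obtained by a bounded linear substitution from the form
\[
(x,y^1,\dots,y^r)\mapsto\sum_I\Delta_I(A_{a_1},\dots,A_{a_r})(x)\,\det(y^l_i)_{i\in I,\,l\le r},
\]
whose norm tends to $0$. As $K$ and the degrees are bounded, the same assertions hold for the coefficients of these polynomials in $u$. Choose suitable realizations of the $z^l$ and pass to a limit. We obtain $p$ linearly independent forms of degree $j$ on $\mathbb C^K$ with Jacobian rank less than $r$. This contradicts Lemma \ref{count}.

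After relabelling, we thus have $\sum_I|\Delta_I(A_1,\dots,A_r)|^2\ge c$ along a subsequence. For $a\le r$, put $P_a=\iota v_a$ and $\bar P_a=\sum_{i\le j}\Pi_iP_a$. The part of degree $r(j-1)$ of $\Delta_I(\bar P)$ is $\Delta_I(A_1,\dots,A_r)$, so $\sum_I\|\Delta_I(\bar P)\|^2\ge c$ by (\ref{top}). The minors are the coordinates of the exterior product of the gradients, and $\|P_a-\bar P_a\|\to0$. By (\ref{hyper}) and H\"older's inequality, the lower bound passes from $\bar P$ to $P$.

It remains to recover $Q$. For each $a\le k$, the $r+1$ polynomials $P_1,\dots,P_r,Q_a$ are functions of $Q$, so their Jacobian rank is at most $r$. By Lemma \ref{count}, their monomials of degree at most $L'$ span a space of dimension $O(L'^{\,r})$. Hence $H_a(P,Q_a)=0$ for some nonzero polynomial $H_a(p,t)$ of bounded degree. The components of $P$ are algebraically independent, so $H_a(P,\cdot)$ is almost surely a nonzero polynomial. By Thom's lemma, its real roots are distinguished by the signs of its successive derivatives. Thus $Q_a$ is a semialgebraic function, of bounded complexity, of $P$ and of the signs of the polynomials $\partial_t^lH_a(P,Q_a)$, $l\ge1$. Discard those which vanish identically, and divide the others by their norms. They form the vector $R$.

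From now on we enlarge $d$ so that the components of $P$ and $R$ lie in $\cP_d$, and we use Lemma \ref{split} with this $d$.

\step{Step 2: stability in total variation} Let $V$ be uniform on $(0,1)^r$ and independent of everything else. We show that there are $N>0$ and a power $\tau$ of $\e$ such that
\begin{equation}\label{stable}
d_{TV}\big((P,\sgn R),\,(P'+\tau V,\sgn R')\big)=O(\e)
\end{equation}
for all random vectors $P',R'$ with $\|P-P'\|+\|R-R'\|=O(\e^N)$.

Take $J=\emptyset$ and let $\Sigma=(\langle DP_a,DP_b\rangle)_{a,b}$. By the Cauchy--Binet formula,
\[
\det\Sigma=\sum_I\Delta_I(P)^2\prod_{i\in I}\omega_i^2.
\]
Use Jensen's inequality with weights proportional to $\|\Delta_I(P)\|^2$. Together with (\ref{nondeg}), Lemma \ref{anti} and the negative moments of the $\omega_i$, it gives $\E[(\det\Sigma)^{-\beta}]=O(1)$ for small $\beta$.

For a vector $\sigma$ of signs $\pm1$ and $0<\lambda\le1$, put $\Xi=\chi(\det\Sigma/\lambda)\prod_a\chi(\sigma_aR_a/\lambda)$. Then $\E|{\bf 1}_{\sgn R=\sigma}-\Xi|=O(\lambda^\beta)$. If $\varphi\in C_c^\infty(\R^r)$ and $|\varphi|\le1$, then by (\ref{meyer})
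\[
\E[\partial_a\varphi(P)\,\Xi]=\E\Big[\varphi(P)\,\delta\Big(\Xi\sum_b(\Sigma^{-1})_{ab}DP_b\Big)\Big]=O(\lambda^{-2}).
\]
Consequently $d_{TV}((P,\sgn R),(P+\tau V,\sgn R))=O(\lambda^\beta+\tau\lambda^{-2})$. This is $O(\e)$ for $\lambda=\e^{1/\beta}$ and $\tau=\e^{3/\beta}$.

Next, condition on everything but $V$. The distance between $(P+\tau V,\sgn R)$ and $(P'+\tau V,\sgn R')$ is then seen to be at most
\[
C\tau^{-1}\E|P-P'|+\PP(\sgn R\ne\sgn R')=O(\e^N/\tau+\e^{N\beta/2}),
\]
where we used Lemma \ref{anti} at the level $\e^{N/2}$. Taking $N=4/\beta$ proves (\ref{stable}).

\step{Step 3: polynomials whose gradient is often small} Call a form of degree $j\ge2$ {\it decomposable} if it is a sum of boundedly many products of two moderate forms of positive degree. Call a linear form decomposable if it is moderate and involves boundedly many variables. These are properties of sequences. They are preserved by linear combinations of bounded length with moderate coefficients.

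We show that there is $\theta=\theta(\mathcal F,d)\in(0,1]$ for which the following holds.

\smallskip\noindent
{\it Let $1\le j\le d$ and $Y\in\cP_j$ with $\|Y\|=O(1)$. Let $J$ have bounded cardinality, and let $\lambda=\e^a$ with $a>0$. If $\PP(|D_JY|\le\lambda)$ is not negligible then, along a subsequence, $Y^{[j]}$ is within $O(\lambda^\theta)$ of a decomposable form.}

\smallskip
Pass to a subsequence on which this probability is at least a fixed power of $\e$. Let $T=\nabla^jY$, a constant symmetric tensor of bounded norm. Products of vectors are taken coordinatewise below.

For $l<j$, let $U_l=(U_{il})_i$ and let $U_l'$ be an independent copy. Note that $\omega$ does not depend on these blocks. Apply the Cauchy--Schwarz inequality $j-1$ times. With probability at least $\PP(|DY|\le\lambda)^{2^{j-1}}$, the bound $|DY|\le\lambda$ then holds for all $2^{j-1}$ choices between $U_l$ and $U_l'$. The alternating sum of these gradients is the vector
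\[
\big(\omega_i\,T(s\tilde U_1,\dots,s\tilde U_{j-1},e_i)\big)_i,\qquad\tilde U_l=U_l-U_l',
\]
where $(e_i)$ is the standard basis. Let $g_1,\dots,g_j$ be new independent standard Gaussian vectors. Integrating first in $g_j$, we find $N_1$ such that, for large $n$,
\[
\E\exp\big(i\lambda^{-1}T(s\tilde U_1,\dots,s\tilde U_{j-1},\omega g_j)\big)\ge\e^{N_1}.
\]
The coordinates of $\tilde U_l$ have characteristic function $\big(\frac{\sin(t/2)}{t/2}\big)^2$, which lies between $0$ and $(1+t^2/12)^{-1}$. The latter is the characteristic function of a standard normal variable multiplied by $\sqrt{\mathcal E/6}$, with $\mathcal E$ an independent standard exponential variable. The phase is linear in each block. So the expectation can only increase when we replace the blocks $\tilde U_l$, one at a time, by blocks of such variables. This gives
\[
\E\exp\big(i\lambda^{-1}T(\sigma_1g_1,\dots,\sigma_jg_j)\big)\ge\e^{N_1},\qquad\sigma_{li}=s_i\sqrt{\mathcal E_{li}/6}\ \ (l<j),\quad\sigma_{ji}=\omega_i.
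\]

Let $S=\{i:\min_l\sigma_{li}\ge\lambda^{1/(2j)}\}$. The events $\{i\notin S\}$ are independent, and for $i\notin J$ their probability is at most $p:=C\lambda^{\beta/(2j)}$. Given $\sigma$, the Gaussian expectation is nonincreasing in each $\sigma_{li}$, as one sees by integrating first in $g_l$. Hence, if $T_S$ denotes the restriction of $T$ to indices in $S$,
\[
\E[b(S)]\ge\e^{N_1},\qquad\text{where }\ b(S):=\E_g\exp\big(i\lambda^{-1/2}T_S(g_1,\dots,g_j)\big)\in[0,1].
\]
Put $t_i=\sum_{i_2,\dots,i_j}T_{ii_2\dots i_j}^2$ and $\xi(S)=\sum_{i\notin S\cup J}\min(1,t_i/\sqrt p)$. This is a sum of independent variables in $[0,1]$, with mean $O(\sqrt p)$. By Chernoff's bound, $\PP(\xi(S)\ge K)=O(p^{K/2})$, which is less than $\e^{N_1}/2$ for a large fixed $K$. We can therefore fix a deterministic set $S$ with
\[
b(S)\ge\e^{N_1}/2\qquad\text{and}\qquad\xi(S)<K.
\]
The set $J'=J\cup\{i\notin S:t_i\ge\sqrt p\}$ has bounded cardinality, and $\sum_{i\notin S\cup J'}t_i\le K\sqrt p$. The monomials of $Y^{[j]}$ that involve a variable of $J'$ add up to a decomposable form. Among the others, those that involve a variable outside $S$ have total norm $O(p^{1/4})$. What remains is $T_S(x,\dots,x)/j!$.

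If $j=1$, then $b(S)=\exp(-|T_S|^2/(2\lambda))$, so $|T_S|=O(\lambda^{1/3})$. If $j\ge2$ and $T_S\ne0$, apply Lemma \ref{phase} to the Gaussian polynomial $\tilde Y=T_S(g_1,\dots,g_j)$. It gives, for every $k$,
\[
b(S)\le\PP(|\nabla\tilde Y|<\lambda^{1/16})+O(\lambda^{k/4}).
\]
So this probability is at least $\e^{N_1}/4$ for large $n$. By Theorem \ref{kane}, applied to $\tilde Y$ divided by a constant, $\tilde Y$ is within $O(\lambda^{1/32})$ of a decomposable form. Substituting $g_1=\dots=g_j=x$ and using (\ref{forms}), we get the same for $T_S(x,\dots,x)$. The claim follows with $\theta=\min(\frac1{32},\frac\beta{8d})$.

\step{Step 4: a regular decomposition} Let $c_0>0$. Call a vector $A$ of forms of the same degree {\it regular} if there is no subsequence along which $\xi\cdot A$ is within $\e^{c_0}$ of a decomposable form, for some unit vectors $\xi=\xi_n$. The empty vector is regular, and regularity passes to subsequences. We show the following.

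\smallskip\noindent
{\it Let $N>0$, and let $\mathcal Q$ be a family of boundedly many moderate elements of $\cP_d$. Along a subsequence, there are a set $J$ of bounded cardinality and a vector $q=(q^1,\dots,q^d)$ of bounded length such that:
\begin{enumerate}
\item[(i)] the entries of $q^j$ are bounded elements of $\cP_j$, and their top forms constitute a regular vector;
\item[(ii)] each member of $\mathcal Q$ is within $O(\e^N)$ in $L^2$ of some $h(X_J,q)$, where $h$ is a polynomial of bounded degree with moderate coefficients.
\end{enumerate}}

We use induction on $d$, the case $d=0$ being trivial. Write the vector of the top forms of $\mathcal Q$ as
\begin{equation}\label{dec}
LA+B+O(\e^N).
\end{equation}
Here $A$ is a vector of $p$ bounded forms of degree $d$, $L$ is a moderate matrix with $p\le|\mathcal Q|$ columns, and the entries of $B$ are decomposable. Initially $B=0$ and $L$ is a multiple of the identity. We may always replace $(L,A)$ by $(LO^T,OA)$, with $O$ orthogonal. We perform two operations.
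\begin{itemize}
\item Suppose that the smallest singular value of $L$ is at most $\e^N$ along a subsequence. Rotate so that the last column has norm at most $\e^N$, and absorb its contribution in the error. This lowers $p$.
\item Otherwise $\det(L^TL)\ge\e^{2Np}$ for large $n$. If $A$ is not regular, pass to a subsequence and rotate so that $A_p=B'+\e^{c_0}A_p'$, with $B'$ decomposable and $|A_p'|\le1$. Move the contribution of $B'$ to $B$, and replace $A_p$ by $A_p'$. This multiplies the last column of $L$ by $\e^{c_0}$, and $\det(L^TL)$ by $\e^{2c_0}$.
\end{itemize}
Since $\det(L^TL)$ is moderate, the second operation can occur only finitely many times in a row. So the process ends with a regular vector $A$, and we put $q^d=\widehat A$.

If $d=1$, let $J$ be the set of variables occurring in $B$. Then (ii) follows from (\ref{dec}). If $d\ge2$, lift $A$, the factors occurring in $B$ and the error term by the map $A\mapsto\widehat A$. Up to $O(\e^N)$, each member of $\mathcal Q$ becomes the sum of a moderate linear combination of the entries of $q^d$, of boundedly many products of two moderate elements of $\cP_{d-1}$, and of one more moderate element of $\cP_{d-1}$. Apply the induction hypothesis to all these elements of $\cP_{d-1}$, with a large enough exponent in place of $N$. The errors in the products are controlled by (\ref{hyper}) and the Cauchy--Schwarz inequality, and (ii) follows.

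\step{Step 5: decay of the characteristic function} We show that there is $\Lambda=\Lambda(\mathcal F,d)$ such that, for $J$ and $q$ as in Step 4,
\begin{equation}\label{fourier}
\sup_{|\xi|\ge\e^{-\Lambda c_0}}\E\big|\E[e^{i\xi\cdot q}|X_J]\big|\quad\text{is negligible.}
\end{equation}
Define $b_1=c_0$, $a_j=(b_j+2c_0)/\theta$ and $b_{j+1}=a_j+c_0$. These numbers increase with $j$ and are proportional to $c_0$. We claim that $\PP(|D_J(\xi\cdot q)|<\e^{a_d}/2)$ is negligible for every sequence of unit vectors $\xi=(\xi^1,\dots,\xi^d)$.

If not, pass to a subsequence on which it is at least a fixed power of $\e$. We may assume that the largest $j$ with $|\xi^j|\ge\e^{b_j}$ does not depend on $n$. Put $Y=\sum_{i\le j}\xi^i\cdot q^i\in\cP_j$. Then $\|\xi\cdot q-Y\|=O(\e^{a_j+c_0})$. By (\ref{meyer}), $|D_J(\xi\cdot q-Y)|\le\e^{a_j}/2$ outside an event of negligible probability. So $\PP(|D_JY|\le\e^{a_j})$ is not negligible.

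By Step 3, the top form of $\xi^j\cdot q^j$ is within $O(\e^{b_j+2c_0})$ of a decomposable form along a subsequence. Dividing by $|\xi^j|$ contradicts regularity, and the claim is proved. As it holds for every sequence of unit vectors, it holds uniformly. Lemma \ref{phase}, with $\lambda=\e^{a_d}/2$ and $t\ge\e^{-5a_d}$, now gives (\ref{fourier}) with $\Lambda=5a_d/c_0$.

\step{Step 6: reduction to bounded dimension} Let $F=\Phi(Q)$ be a sequence of $\R^\ell$-valued algebraic statistics of bounded complexity, and let $\gamma>0$. We show that there are a subsequence and a number $a>0$ such that, {\it for every $k$},
\begin{equation}\label{model}
\Big\|{\rm law}(F)-\sum_b(H_b)_*(w_b\,dx)\Big\|_{TV}=O(\e),\qquad\|w_b\|_{W^k}=O(\e^{-a-\gamma k}).
\end{equation}
The sum has boundedly many terms, the $w_b$ are smooth, and the $H_b:(0,1)^m\to\R^\ell$ are semialgebraic of bounded complexity. These bounds may depend on $k$, but $a$ does not.

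Take $P,R,\Psi$ from Step 1 and $N,\tau,V$ from Step 2. Choose $c_0$ so that $(d+2)\Lambda c_0=\gamma$, and put $L=\e^{-\Lambda c_0}$. Apply Step 4 to the components of $P$ and $R$. It gives $J$, a vector $q$ of some length $p$, and polynomial maps $h_1,h_2$ approximating $P$ and $R$. We may assume that $|J|$ and $p$ do not depend on $n$.

Let $Y=q+\e^{N'}g$, where $g$ is an independent standard Gaussian vector in $\R^p$. For $N'$ large, $P'=h_1(X_J,Y)$ and $R'=h_2(X_J,Y)$ are still within $O(\e^N)$ of $P$ and $R$. By (\ref{blow}) and (\ref{stable}),
\begin{equation}\label{H}
d_{TV}\big(F,H(X_J,Y,V)\big)=O(\e),\qquad H(x,y,v)=\Phi\big(\Psi(h_1(x,y)+\tau v,\sgn h_2(x,y))\big).
\end{equation}
The map $H$ is semialgebraic of bounded complexity.

Given $X_J=x$, the density of $Y$ at $y$ is
\[
(2\pi)^{-p}\int_{\R^p}\E\big[e^{i\xi\cdot q(x,X_{J^c})}\big]\,e^{-i\xi\cdot y-\e^{2N'}|\xi|^2/2}\,d\xi.
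\]
Let $w(x,y)$ be the real function obtained by restricting this integral to $|\xi|\le L$. Let $f_J$ be the density of $X_J$, and let $\mathcal B=[-L,L]^{|J|+p}$. The probability that $(X_J,Y)\notin\mathcal B$ is negligible by (\ref{hyper}). The volume of $\mathcal B$ and the integral of the Gaussian factor are moderate. So, by (\ref{fourier}), the law of $(X_J,Y)$ differs from
\begin{equation}\label{meas}
f_J(x)\,w(x,y)\,{\bf 1}_{\mathcal B}(x,y)\,dx\,dy
\end{equation}
by a measure of negligible total variation.

Expand $q(x,X_{J^c})$ in the orthogonal polynomials of $x$. There are boundedly many terms, and their coefficients are bounded elements of $\cP_d$. For $x\in[-L,L]^{|J|}$, each derivative of $q$ in $x$ is therefore $O(L^d)$ in every moment norm. Hence the derivatives of order $k$ of $w$ are $O(L^{p+(d+1)k})$ on $\mathcal B$.

It remains to remove the singularities of $f_J$. For a coordinate of $x$ with density $f$, cut $[-L,L]$ at the points of $Z$ and at the midpoints between them. Parametrize each piece by $z\pm L'u^K$, $u\in(0,1)$, where $z\in Z$, $L'\le2L$, and the integer $K$ satisfies $K\kappa\ge k+1$. Put $t=L'u^K$, which is the distance to $Z$. By (H), the derivative of order $l\le k$ of the new density $KL'u^{K-1}f(z\pm t)$ is bounded by
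\[
Cu^{-l-1}\sum_{i=1}^{l+1}t^i\,|f^{(i-1)}(z\pm t)|\le Cu^{-l-1}\sum_{i=1}^{l+1}(t^i+t^\kappa)=O(L^{l+1}).
\]
Rescale $y$ affinely to the unit cube, and add the variable $v$. The image under $H$ of the product of (\ref{meas}) with $dv$ then takes the form required in (\ref{model}), with
\[
\|w_b\|_{W^k}=O\big(L^{2p+|J|+(d+2)k}\big).
\]
Together with (\ref{H}), this proves (\ref{model}) with $a=\Lambda c_0(2p+|J|+1)$.

\step{Step 7: conclusion} Suppose that Theorem \ref{T2} fails for some $d$ and $\eta$. For each $n$ there are then statistics $F_n,G_n$ of complexity at most $d$ that violate it with $C=M=n$. We may assume that $\ell$ does not depend on $n$. Define $\e_n>0$ by
\[
d_{TV}(F_n,G_n)=n\,\e_n^{1-\eta}.
\]
Then $\e_n\to0$, and $d_M(F_n,G_n)\le\e_n$ whenever $n\ge M$.

Apply Step 6 with $\gamma=\eta/(2\ell)$, first to $F_n$ and then to $G_n$. Let $a$ be the larger of the two exponents obtained, and fix $k>2\ell(a+1)/\eta$. Let $\nu_n$ be the difference of the two approximating measures in (\ref{model}). Adding dummy variables, we may use cubes of the same dimension. Let $M$ be given by Proposition \ref{interp}; it does not depend on $n$. Since $[\nu_n]_M=O(\e_n)$, we get along the subsequence
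\[
d_{TV}(F_n,G_n)\le\|\nu_n\|_{TV}+O(\e_n)=O\big(\e_n^{1-\ell/k-a\ell/k-\gamma\ell}\big)=O(\e_n^{1-\eta}).
\]
This contradicts the definition of $\e_n$, and Theorem \ref{T2} follows.\qed

\section{Proofs of the other results}

\subsection{Proof of Theorem \ref{T3}}

Let $H$ be a polynomial on $\R^\ell$. If $H\notin\mathcal I(F_n)$, then $H(F_n)\ne0$ almost surely. The same is true for $F_\infty$. Indeed, if $H\notin\mathcal I(F_\infty)$ then $\liminf\|H(F_n)\|>0$, and Lemma \ref{anti} gives
\begin{equation}\label{zero}
\PP(|H(F_\infty)|<\lambda)\le\liminf_n\PP(|H(F_n)|<\lambda)\le C_H\lambda^\beta.
\end{equation}
If the two ideals differ, some set $\{H=0\}$ therefore has probability $1$ under one law and $0$ under the other.

Assume now that all the ideals are equal to $\mathcal I$, and fix $M$. We claim that $d_M(F_n,F_\infty)\to0$. In the space of polynomials of degree at most $M$, choose a normed complement $E$ of the subspace of those lying in $\mathcal I$. Let $A_n$ be sets of complexity at most $M$. Without changing their probability under any of our laws, we may assume that each defining polynomial $H_{n,i}$ is either zero or a unit vector of $E$.

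Along a subsequence, the Boolean formula is constant and $H_{n,i}\to H_i$. For each $i$, either $H_{n,i}=0$ eventually, or $H_i(F_\infty)\ne0$ almost surely. Hence the vectors $(\sgn H_{n,i}(F_n))_i$ and $(\sgn H_{n,i}(F_\infty))_i$ both converge in law to $(\sgn H_i(F_\infty))_i$. So $\PP(F_n\in A_n)-\PP(F_\infty\in A_n)\to0$. This argument applies within any subsequence, which proves the claim.

By Theorem \ref{T2}, the laws of the $F_n$ form a Cauchy sequence in total variation. Their limit is necessarily the law of $F_\infty$.\qed

\subsection{Proof of Theorem \ref{T1}}

A semialgebraic subset of $\R$ of complexity at most $M$ is a union of boundedly many points and intervals. So $d_M\le C\,d_{Kol}$, and (\ref{main}) follows from Theorem \ref{T2}.

If $F_n$ converges in law to an atomless $F_\infty$, then $d_{Kol}(F_n,F_\infty)\to0$. By (\ref{main}), the laws are Cauchy in total variation, hence converge in total variation. Letting $n'\to\infty$ in (\ref{main}) for the pair $(F_n,F_{n'})$ gives the announced rate.

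Each $F_n$ is a semialgebraic function of a random vector with a density. Outside a null set, such a function is piecewise either constant or a submersion. So the law of $F_n$ is the sum of an absolutely continuous measure and of finitely many atoms. Let $S$ be the countable set of all the atoms of all the $F_n$. For any Lebesgue null Borel set $A$,
\[
\PP(F_\infty\in A)=\PP(F_\infty\in A\setminus S)=\lim_n\PP(F_n\in A\setminus S)=0.
\]
Thus $F_\infty$ has a density. Finally, if $F_n\in\cP_d$ and $F_\infty$ is not constant, then (\ref{zero}) with $H(t)=t-x$ shows that $F_\infty$ has no atom at any point $x$.\qed

\subsection{Proof of Proposition \ref{sharp}}

Let $n\ge2$, and let the $U_i$ and $U_j'$ be independent and uniform on $[0,1]$. The $n$th distributional derivative of the law of $S=\sum_{i=0}^{n-1}2^iU_i$ is a sum of point masses $\pm2^{-n(n-1)/2}$, one at each of the integers $0,\dots,2^n-1$. Put
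\[
W=\sum_{j=1}^nb_j\big(U_j'-\tfrac12\big),\qquad W'=\sum_{j=1}^nb_j'\big(U_j'-\tfrac12\big),
\]
where
\[
b_j=\frac{\sqrt{2+\cos(2j\pi/n)}}{2n},\qquad b_j'=\frac{\sqrt{2+\cos((2j+1)\pi/n)}}{2n}.
\]
Both variables take values in $(-\frac12,\frac12)$. The sums $\sum_jb_j^{2l}$ and $\sum_j(b_j')^{2l}$ agree for $l<n$, and differ by $n2^{2-n}(2n)^{-2n}$ for $l=n$. The cumulant of order $2l$ of a uniform variable is $B_{2l}/(2l)$, where the Bernoulli numbers satisfy $|B_{2l}|\ge\frac1{42}$. So $W$ and $W'$ have the same moments up to order $2n-1$, and their moments of order $2n$ differ by at least $e^{-Cn\log n}$.

The difference of their laws is therefore the $n$th derivative of a function $\psi$ supported in $[-\frac12,\frac12]$, with $\int\psi=0$. Testing against $x^{2n}$ shows that $\|\psi\|_{L^1}\ge e^{-Cn\log n}$. The densities of $F_n=S+W$ and $G_n=S+W'$ differ by
\[
2^{-n(n-1)/2}\sum_{j=0}^{2^n-1}\pm\psi(\cdot-j).
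\]
With $a_n=2^{-1-n(n-1)/2}\|\psi\|_{L^1}$, we obtain
\[
0<\delta_n\le a_n,\qquad d_{TV}(F_n,G_n)=2^na_n,\qquad e^{-Cn^2}\le a_n\le2^{-n}.
\]
Hence $d_{TV}(F_n,G_n)\ge a_n\exp(c\sqrt{\log(1/a_n)})$. The function $x\mapsto x\exp(c\sqrt{\log(1/x)})$ is increasing near $0$, so the proposition follows after discarding finitely many $n$.\qed

\end{document}
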